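\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill$\Box$}
\newcommand{\RL}{{\mathbb R}}
\newcommand{\IN}{{\mathbb Z}}
\newcommand{\VAR}{\mathop{\rm Var}\nolimits}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\weakly}{\;\stackrel{\cal D}{\longrightarrow}\;}
\newcommand{\bydef}{\;\stackrel{\triangle}{=}\;}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Dlow}{\underline{D}}
\newcommand{\la}{\lambda}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\calC}{{\cal C}}
\newcommand{\head}[1]{\medskip{\em #1}}

\title{Self-Averaging Redundancy and the\\
Second Order Generalized AEP for Near-Optimal Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract --- }
The second order generalized Asymptotic Equipartition Property (AEP)
describes the fluctuations of lossy codes whose codewords have independent
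letters. We show that, in several basic settings, the same fluctuations are
shared by every codebook that is optimal to first order. Performance is
measured by description length plus a fixed multiple of the distortion. Let
$r$ be the pointwise redundancy of a codebook and $\Delta$ its mean. We prove
that $\VAR(r)\leq C\Delta$, together with exponential tail bounds, where $C$
depends neither on the block length nor on the codebook. This holds for:
(i)~every codebook distribution, when the source is memoryless and the
distortion is continuous on compact alphabets; (ii)~every code with its
minimum-cost encoder, when in addition the source has a density satisfying a
Poincar\'e inequality on a convex set and the distortion is Lipschitz;
(iii)~every codebook distribution and every code with its minimum-cost
encoder, for Gaussian vectors with bounded covariance under squared error.
No such bound holds in lossless compression.

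In these settings a guarantee on average performance yields almost sure,
central limit, large deviations and mismatch guarantees. For memoryless
sources as in~(i), with rate-distortion function not affine between $D$ and
the zero-rate point, we show that any codebook distributions obeying the
generalized AEP at the optimal rate $R(D)$ also obey its second order
refinement at most radii close to $D$. For finite Markov chains with positive
transition probabilities we prove, at every slope, that all first order
optimal codebook distributions satisfy one and the same central limit
theorem. Deterministic codes for finite-alphabet sources are covered only
after a random perturbation of their codeword lengths.

\medskip

{\bf Index Terms --- } Rate-distortion theory, generalized AEP, pointwise
redundancy, dispersion, concentration of measure.

\tableofcontents

\section{Introduction}

\subsection{Lossless Data Compression}

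Let $X_1^n$ be produced by a memoryless source with distribution $P$, and let
$\ell$ be the length function of a prefix code. [Logarithms are natural and
lengths are in nats.] The pointwise redundancy of the code is
$r=\ell(X_1^n)+\log P^n(X_1^n)$. Kraft's inequality says that
$E(e^{-r})\leq 1$, so $r$ is rarely much below zero \cite{barron}.

Nothing comparable ties $r$ to its mean. For fair bits, give half of the
strings length $(n+1)\log 2$, and give the other half $n^{3/4}$ nats more.
This code achieves the entropy, yet its length fluctuates by order $n^{3/4}$
while the ideal length is constant. In lossless compression, first order
optimality says nothing about second order behavior.

\subsection{Lossy Data Compression}

Dembo and Kontoyiannis \cite{DK} organize lossy compression around the
probability $Q_n(B(X_1^n,D))$ that a codeword drawn from $Q_n$ lies within
distortion $D$ of the source string. They establish the first order behavior
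of its logarithm, the {\em generalized AEP}, for a broad range of codebook
distributions. Their second order refinement requires $Q_n$ to be a product
measure. For a memoryless source and the optimal product measure it reads
\begin{equation}
-\log Q_n(B(X_1^n,D))=nR(D)+\sum_{i=1}^n g(X_i)+O(\log n)
\quad\mbox{w.p.1.}
\label{eq:dk}
\end{equation}
The number $\sigma^2=\VAR[g(X_1)]$ is the {\em minimal coding variance}, or
dispersion.

Most codebooks of interest are not product measures. For a trellis code, a
lattice quantizer or a trained vector quantizer, often all that is known is
that the expected redundancy $\Delta$ is small compared with $n$. If
$\Delta=o(\sqrt{n})$, the pointwise converse of \cite{K00} determines the
fluctuations. For larger $\Delta$ the lossless example suggests that they
could be anything allowed by concentration of measure.

We show that they cannot. In the settings (i)--(iii) of the abstract, the
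pointwise redundancy $r$ of an arbitrary codebook satisfies
\begin{equation}
\VAR(r)\leq C\Delta,\qquad
\Pr\big\{|r-\Delta|>C(\sqrt{\Delta t}+t)\big\}\leq 2e^{-t},\quad t>0,
\label{eq:intro}
\end{equation}
with a constant that does not involve $n$. A codebook can be worse than the
ideal one, but it must be worse by nearly the same amount on nearly all
source strings. When $\Delta=o(n)$, all of its fluctuations at the scale
$\sqrt{n}$ come from the sum in (\ref{eq:dk}). The minimal coding variance
is then the only coding variance.

For instance, take any sequence of fixed-rate codes that achieves the
rate-distortion function of an i.i.d.\ Gaussian source at a distortion level
$D$ below the source variance. Under nearest-neighbor encoding, the total
squared error is asymptotically normal about its mean, with variance $2nD^2$.
The excess-distortion exponent also agrees with the best possible one to
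leading order.

\subsection{Central Themes, Paper Outline}

The mechanism is that a lossy codeword remains usable when one source letter
is changed. The effect of such a change on the cost is therefore governed by
the joint law of that letter and its reproduction. Near-optimality forces
this law, given the preceding letters, to be close to an optimal test
channel. The deviations from optimality add up to at most $\Delta$.

Section~2 proves (\ref{eq:intro}) for memoryless and Gaussian sources, and
Section~3 gives its consequences. Section~4 returns to distortion balls and
extends (\ref{eq:dk}), with an error $o(\sqrt n)$ in probability and at most
radii, to arbitrary first order optimal codebook distributions. Section~5
treats Gaussian random fields and Markov chains. The two longer proofs are in
the appendices.

Two limitations should be stated at once. For finite-alphabet sources our
results concern codebook distributions, and codes with randomly perturbed
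lengths (Remark~2). We do not know whether they hold for every deterministic
code. For Markov chains we prove that $\Delta=o(n)$ implies $\VAR(r)=o(n)$,
but we obtain no rate.

\section{Self-Averaging of the Redundancy}

\subsection{Notation and Definitions}

The source and reproduction alphabets are $A$ and $\Ahat$, and
$\rho:A\times\Ahat\to[0,\infty)$ is the distortion measure. For strings $x,y$
of length $n$ we write $d(x,y)=\sum_i\rho(x_i,y_i)$ and
$B(x,D)=\{y:d(x,y)\leq nD\}$. The law of $X_1^n$ is $P_n$, and
$H(\cdot\|\cdot)$ is relative entropy. A slope $\la>0$ is fixed throughout.
[The parameter $\la$ of \cite{DK} has the opposite sign.]

A {\em code} is a countable set $\calC\subset\Ahat^n$ with lengths $\ell(y)$
such that $\sum_{y\in\calC}e^{-\ell(y)}\leq 1$. As usual in fixed-slope
coding \cite{CLG,YZB}, the encoder minimizes length plus $\la$ times
distortion, so the {\em cost} of a source string $x$ is
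\begin{equation}
G(x)=\min_{y\in\calC}\,[\ell(y)+\la d(x,y)].
\label{eq:hard}
\end{equation}
For a fixed-rate code, $\ell\equiv\log|\calC|$ and this is nearest-neighbor
encoding. A {\em codebook distribution} is any probability measure $Q$ on
$\Ahat^n$. Its cost is the Laplace transform analog of $-\log Q(B(x,D))$,
\begin{equation}
G(x)=-\log\int e^{-\la d(x,y)}\,Q(dy).
\label{eq:soft}
\end{equation}
We say {\em codebook} to mean either of the two.

Let $Q_n^*$ minimize $E[G(X_1^n)]$ over codebook distributions, and let $J$
be its cost. A minimizer exists in all the cases we consider. Differentiating
in the direction of a point mass gives the Kuhn-Tucker condition
\begin{equation}
E\big[e^{J(X_1^n)-\la d(X_1^n,y)}\big]\leq 1\quad\mbox{for all }y\in\Ahat^n,
\label{eq:KT}
\end{equation}
which is also sufficient for optimality. The {\em pointwise redundancy} and
{\em expected redundancy} of a codebook are
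$$r\bydef G-J,\qquad \Delta\bydef E[r(X_1^n)].$$
By (\ref{eq:KT}), $E(e^{-r})\leq 1$ and $\Delta\geq 0$. A sequence of
codebooks is {\em good} if $\Delta_n=o(n)$.

We call $r$ {\em self-averaging with constant $C$} if $\VAR(r)\leq C\Delta$
and, for every probability measure $\nu$ on $A^n$ with $H(\nu\|P_n)<\infty$,
\begin{equation}
|E_\nu(r)-\Delta|\leq C\Big(\sqrt{\Delta\,H(\nu\|P_n)}+H(\nu\|P_n)\Big).
\label{eq:SA}
\end{equation}
Taking for $\nu$ the law $P_n$ conditioned on an upper or a lower tail event
of $r$ gives the tail bound in (\ref{eq:intro}).

\subsection{Memoryless Sources}

Let $P_n=P^n$. Assume that $A$ and $\Ahat$ are compact metric spaces and that
$\rho$ is continuous; finite alphabets are a special case. Put
$\rmax=\max\rho$ and $\kappa=\la\rmax$. Here $Q_n^*=(Q_1^*)^n$ and
$$J(x)=\sum_{i=1}^n j(x_i),\qquad
j(u)=-\log\int e^{-\la\rho(u,y)}\,Q_1^*(dy).$$
It is classical \cite{csiszar} that $E[j(X_1)]=\min_D\{R(D)+\la D\}$. The
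function in (\ref{eq:dk}) is $g=j-E[j(X_1)]$. Set
$w(u,y)=e^{j(u)-\la\rho(u,y)}$, so that
\begin{equation}
|\log w|\leq\kappa,\qquad \int w(u,y)\,P(du)\leq 1\quad\mbox{for all }y.
\label{eq:w}
\end{equation}
To treat codes we need one more assumption.

\head{Analog Condition:}
$A$ is a compact convex subset of $\RL^k$ with nonempty interior. The law $P$
has a density and satisfies the Poincar\'e inequality
$\VAR_P(V)\leq C_P\int|\nabla V|^2dP$ for Lipschitz $V$. The functions
$\rho(\cdot,y)$ have a common Lipschitz constant $L$.

\medskip

The Poincar\'e inequality holds, for example, if the density is bounded away
from $0$ and $\infty$.

\head{Theorem~1. Self-Averaging for Memoryless Sources:}
Let the source be memoryless, the alphabets compact and $\rho$ continuous.
For every $n\geq 1$:
\begin{itemize}
\item[(a)] The redundancy of every codebook distribution is self-averaging,
with a constant depending only on $\kappa$.
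\item[(b)] Under the analog condition, the redundancy of every code is
self-averaging, with a constant depending only on $\kappa$, $\la L$ and
$C_P$.
\end{itemize}

\head{Example~1: Fair bits.}
Under Hamming distortion, $e^{-r}=N_\la f$, where $f$ is the density of $Q$
with respect to the uniform law and $N_\la$ is the operator that flips each
bit independently with probability $1/(1+e^\la)$. Part~(a) says that
$$\VAR(\log N_\la f)\leq C_\la\,\big[\log E(f)-E(\log N_\la f)\big]$$
for every nonzero $f\geq 0$ on a discrete cube of any dimension.

\head{Remark 1:}
The lossless example of Section~1.1 shows that the constant must blow up as
$\la\to\infty$. It is also essential that the encoder minimize the cost,
since a careless encoder can add any fluctuations it likes.

\head{Remark 2:}
Part~(a) has a direct meaning for codes. Let $\calC$ be a fixed-rate code
with $\log|\calC|=O(n)$ and let $Q$ be uniform on $\calC$. The cost
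(\ref{eq:soft}) of $Q$ is at most the cost (\ref{eq:hard}) of $\calC$, so $Q$
is good whenever $\calC$ is. Now add $\log E_y$ to the length of each
codeword $y$, where the $E_y$ are independent standard exponential variables.
For each $x$, the new minimum (\ref{eq:hard}) equals the cost of $Q$ plus the
logarithm of a standard exponential variable. With probability tending to
one, adding $O(\log n)$ to all lengths restores Kraft's inequality. This is
the Gumbel-max device; compare \cite{LE}.

\head{Discussion of Proof:}
We tilt the source by $e^{sr}$ and reveal its letters one at a time. At each
step the amount of tilt is bounded by the redundancy of a single-letter test
channel, and these single-letter redundancies add up to at most the tilted
mean of $r$. The result is a differential inequality for the log-moment
generating function of $r$. We prove it in a slightly more general form,
which is needed in Section~4.

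\head{Proposition~2. Entropy Inequality:}
In the setting of Theorem~1, let $G$ be one of the following:
\begin{itemize}
\item[(a)] $G(x)=-\log\int\exp\{-\la d(x,y)-\omega(d(x,y))\}\,Q(dy)$, where
$\omega\geq 0$ has Lipschitz constant $b\leq\la$. Put $\eta=b\rmax$.
\item[(b)] The cost of a code, under the analog condition. Put $\eta=0$.
\end{itemize}
Let $r=G-J$ and $\psi(s)=\log E(e^{sr})$. There are $s_0,C_1,C_2>0$,
depending only on the quantities listed in Theorem~1, such that
\begin{equation}
s\psi'(s)-\psi(s)\leq s^2\,[C_1\psi'(s)+C_2n\eta^2],\qquad |s|\leq s_0.
\label{eq:herbst}
\end{equation}
In particular, letting $s\to0$, we have $\VAR(r)\leq 2C_1E(r)+2C_2n\eta^2$.

\head{Proof:}
In case (a) let $\pi_x(dy)=e^{G(x)-\la d(x,y)-\omega(d(x,y))}Q(dy)$. In case
(b) let $\pi_x$ be the unit mass at a minimizing codeword, with ties broken
in a fixed order, and let $Q$ be a probability measure with
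$Q(y)\geq e^{-\ell(y)}$. In both cases
\begin{equation}
H(\pi_x\|Q)+\la\int d(x,y)\,\pi_x(dy)\leq G(x),
\label{eq:pi}
\end{equation}
and changing one letter of $x$ changes $r(x)$ by at most $3\kappa$.

Fix $0<|s|\leq 1$. Under the expectation $E_s$, let $X_1^n$ have density
$e^{sr-\psi(s)}$ with respect to $P^n$, and given $X_1^n=x$ let $Y_1^n$ have
law $\pi_x$. Then $E_s(r)=\psi'(s)$, and the relative entropy of the tilted
source with respect to $P^n$ is $s\psi'(s)-\psi(s)$.

{\em Step 1: Reduction to one letter.}
Fix $i$ and condition on $X_1^{i-1}=x_1^{i-1}$. For $u\in A$ define
$$U(u)=\frac{1}{s}\log\int e^{s\,r(x_1^{i-1},u,x_{i+1}^n)}
\,P^{n-i}(dx_{i+1}^n).$$
The conditional law $p$ of $X_i$ has $dp/dP\propto e^{sU}$. Let $\mu_u$ be
the conditional law of $Y_i$ given also that $X_i=u$, and set
$$q=\int\mu_u\,p(du),\qquad z(u)=\int w(u,y)\,q(dy),\qquad
\mu^*_u(dy)=\frac{w(u,y)}{z(u)}\,q(dy).$$
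With $h=\int H(\mu_u\|\mu_u^*)\,p(du)$, define
\begin{equation}
\delta_i\bydef\int\Big[H(\mu_u\|q)-\int\log w(u,y)\,\mu_u(dy)\Big]p(du)
\;=\;h-\int\log z\,dp.
\label{eq:delta}
\end{equation}
By the chain rule,
$\sum_iI(X_i;Y_i|X_1^{i-1})\leq I(X_1^n;Y_1^n)\leq E_sH(\pi_{X_1^n}\|Q)$.
Together with (\ref{eq:pi}) this gives
\begin{equation}
\sum_{i=1}^nE_s(\delta_i)\leq E_s(r)=\psi'(s).
\label{eq:sum}
\end{equation}

{\em Step 2: $z$ is close to one.}
Write $\|\cdot\|$ for the $L^2(P)$ norm and $\chi=\|dp/dP-1\|$. The
oscillation of $U$ is at most $3\kappa$, so $dP/dp\leq e^{3\kappa}$ and
\begin{equation}
H(p\|P)\leq\chi^2\leq e^{6\kappa}s^2\,\VAR_P(U).
\label{eq:chi}
\end{equation}
By (\ref{eq:w}), $\int z\,dP\leq 1$ and $|\log z|\leq\kappa$. Hence
$$-\int\log z\,dP\geq\int(z-1-\log z)\,dP\geq\tfrac12e^{-\kappa}\|\log z\|^2.$$
Also $\int\log z\,d(p-P)\leq\chi\|\log z\|\leq
\frac14e^{-\kappa}\|\log z\|^2+e^\kappa\chi^2$. Therefore (\ref{eq:delta})
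implies
\begin{equation}
h+\tfrac14e^{-\kappa}\|\log z\|^2\leq\delta_i+e^\kappa\chi^2.
\label{eq:z}
\end{equation}

{\em Step 3: $V=U+\log z$ is nearly constant.}
Let $\tau(u)$ be the total variation distance between $\mu_u$ and $\mu^*_u$.
Pinsker's inequality gives $\int\tau^2dP\leq e^{3\kappa}h$. We claim that
\begin{equation}
\VAR_P(V)\leq C'h+2\eta^2
\label{eq:V}
\end{equation}
for a constant $C'$ with the stated dependence.

In case (a), let $x$ and $x'$ have letters $u$ and $u'$ at position $i$ and
agree elsewhere. By the definition of $G$,
$$S\bydef e^{r(x)-r(x')}\leq
e^{\eta}\int\frac{w(u',y_i)}{w(u,y_i)}\,\pi_x(dy).$$
Average over $x_{i+1}^n$ with its tilted conditional law given $x_1^i$. Since
$-s\leq 1$, the power mean inequality gives
$$U(u)-U(u')=-\frac1s\log E_s(S^{-s}\,|\,x_1^i)\leq\log E_s(S\,|\,x_1^i)
\leq\eta+\log\int\frac{w(u',y)}{w(u,y)}\,\mu_u(dy).$$
With $\mu_u^*$ in place of $\mu_u$, the last integral equals $z(u')/z(u)$.
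The integrand lies between $e^{-2\kappa}$ and $e^{2\kappa}$, so this
replacement changes the logarithm by at most $e^{4\kappa}\tau(u)$. Thus
$$V(u)-V(u')\leq\eta+e^{4\kappa}\tau(u)\quad\mbox{for all }u,u'.$$
Since $\VAR_P(V)=\iint(V(u)-V(u'))_+^2\,P(du)P(du')$, this proves
(\ref{eq:V}).

In case (b), Kraft's inequality implies that only finitely many codewords are
ever used, so $G$ is a minimum of finitely many Lipschitz functions. At
almost every $x$ its gradient is that of the minimizing function. Hence
$\nabla_{x_i}r(x)=-\nabla_u\log w(x_i,y_i)$, where $y$ is the chosen
codeword. It follows that, for almost every $x_1^{i-1}$ and $u$,
$$\nabla U(u)=-\int\nabla_u\log w(u,y)\,\mu_u(dy),\qquad
\nabla\log z(u)=\int\nabla_u\log w(u,y)\,\mu^*_u(dy).$$
As $|\nabla_u\log w|\leq 2\la L$, we get $|\nabla V|\leq 4\la L\,\tau$. The
Poincar\'e inequality now gives (\ref{eq:V}).

{\em Step 4: Conclusion.}
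By (\ref{eq:V}) and (\ref{eq:z}), for a constant $C''$,
$$\VAR_P(U)\leq 2\VAR_P(V)+2\|\log z\|^2
\leq C''(\delta_i+e^\kappa\chi^2)+4\eta^2.$$
For $|s|$ small, (\ref{eq:chi}) lets us absorb the $\chi^2$ term into the
left side, leaving $\VAR_P(U)\leq 2C''\delta_i+8\eta^2$. Using (\ref{eq:chi})
again, $H(p\|P)\leq e^{6\kappa}s^2(2C''\delta_i+8\eta^2)$. Take expectations
and sum over $i$. The left sides add up to $s\psi'(s)-\psi(s)$, and
(\ref{eq:sum}) gives (\ref{eq:herbst}).
\qed

\head{Proof of Theorem~1:}
Take $\eta=0$ in Proposition~2. The variance bound is contained in its
statement. Inequality (\ref{eq:herbst}) reads $(\psi(s)/s)'\leq C_1\psi'(s)$.
Integrating between $0$ and $s$ gives $\psi(s)\leq s\Delta+C_1s\psi(s)$ for
both signs of $s$. Hence
$$\psi(s)-s\Delta\leq 2C_1s^2\Delta,\qquad
|s|\leq s_1\bydef\min\{s_0,1/(2C_1)\}.$$
By the variational formula for relative entropy,
$|E_\nu(r)-\Delta|\leq 2C_1s\Delta+H(\nu\|P_n)/s$ for $0<s\leq s_1$.
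Optimizing over $s$ yields (\ref{eq:SA}).
\qed

\subsection{Gaussian Sources}

Let $A=\Ahat=\RL$ and $\rho(u,y)=(u-y)^2$. Let $X_1^n$ be centered Gaussian,
with a nonsingular covariance matrix whose eigenvalues are $v_1,\ldots,v_n$.
Write $\theta=1/(2\la)$ for the water level. In the eigenbasis, $Q_n^*$ is
the product of the laws $N(0,(v_i-\theta)_+)$, and
\begin{equation}
J(x)=\sum_{i=1}^n\Big[\frac12\log\frac{v_i\vee\theta}{\theta}
+\frac{x_i^2}{2(v_i\vee\theta)}\Big].
\label{eq:JG}
\end{equation}
Indeed, the $i$th coordinate contributes to (\ref{eq:KT}) the factor $1$ if
$v_i\geq\theta$, and the factor $\exp\{y_i^2(v_i-\theta)/(2\theta^2)\}$
otherwise. In this case the constants are explicit.

\head{Theorem~3. Self-Averaging for Gaussian Sources:}
Let $K=(\max_iv_i/\theta-1)_+$. For every code and every codebook
distribution,
$$\VAR(r)\leq 2(1+K)\Delta.$$
Moreover, for every $\nu$ with $H=H(\nu\|P_n)<\infty$,
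\begin{equation}
-2\sqrt{(1+K)\Delta H}-H\;\leq\;E_\nu(r)-\Delta\;\leq\;
2\sqrt{(1+K)\Delta H}+KH.
\label{eq:gauss}
\end{equation}

\head{Example~2: Sharpness.}
Take $n=1$ and variance $v>\theta$. If $Q$ is a translate of $Q_1^*$, then
$r$ is affine and $\VAR(r)=2\Delta$. So the variance bound has the right
order, and its constant is sharp as $\theta\uparrow v$. If $Q$ is supported
on $(-\infty,0]$, then $G(x)\geq x^2/(2\theta)$ for $x\geq 0$. Taking
$\nu=N(m,v)$ with $m\to\infty$ shows that the coefficient $K$ of $H$ in
(\ref{eq:gauss}) cannot be lowered.

\head{Proof:}
We use two facts due to F\"ollmer \cite{follmer}; see \cite{lehec}. Let
$\gamma$ be the standard Gaussian law on $\RL^n$. If $(B_t)$ is a Brownian
motion and $(u_t)$ is a progressively measurable drift, then the law of
$B_1+\int_0^1u_t\,dt$ has relative entropy at most
$\frac12E\int_0^1|u_t|^2dt$ with respect to $\gamma$. Conversely, every law
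with finite relative entropy arises in this way, on some filtered space, with
equality.

Write $x_i=\sqrt{v_i}\,\xi_i$, and regard $r$ and $\nu$ as a function and a
law in the variable $\xi$. Both (\ref{eq:hard}) and (\ref{eq:soft}) make
$G(x)-\la|x|^2$ concave. By (\ref{eq:JG}), $r(\xi)-K|\xi|^2/2$ is therefore
concave. Also $|r|$ grows at most quadratically.

We may assume $H>0$. Represent $\nu$ by an optimal drift, and put
$Z=\int_0^1u_t\,dt$, so that $E|Z|^2\leq 2H$. Then
$$\phi(t)=E[r(B_1+tZ)]-KHt^2$$
is concave on $\RL$, with $\phi(0)=\Delta$ and $\phi(1)=E_\nu(r)-KH$. The law
of $B_1+tZ$ has relative entropy at most $t^2H$. Since $E(e^{-r})\leq 1$, it
follows that $E[r(B_1+tZ)]\geq -t^2H$. Thus $\phi(t)\geq -Mt^2$, where
$M=(1+K)H$.

By concavity, $\phi(1)-\phi(0)\leq[\phi(0)-\phi(-t)]/t\leq\Delta/t+Mt$ for
all $t>0$. This gives the upper bound in (\ref{eq:gauss}). If $\Delta\geq M$,
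take $t=\sqrt{\Delta/M}\geq 1$ to get
$\phi(1)-\phi(0)\geq[\phi(t)-\phi(0)]/t\geq-2\sqrt{M\Delta}$. If $\Delta<M$,
then $E_\nu(r)-\Delta\geq-H-\Delta\geq-H-\sqrt{M\Delta}$. This gives the
lower bound.

Finally, apply (\ref{eq:gauss}) to $d\nu=(1+\epsilon f)\,d\gamma$, with $f$
bounded and centered, and let $\epsilon\downarrow0$. We obtain
$E(rf)\leq[2(1+K)\Delta\,E(f^2)]^{1/2}$, which is the variance bound.
\qed

\head{Historical Remarks:}
Expansions like (\ref{eq:dk}) for product measures are due to Dembo and
Kontoyiannis and to Yang and Zhang; see \cite{DK,YZ}. The pointwise converse
and the minimal coding variance come from \cite{K00}. The corresponding
theory for optimal fixed-length codes is in \cite{IK,KV}, and in \cite{TK}
for Gaussian sources with memory. These works identify the best possible
performance. They do not describe the fluctuations of a given code.

That good codes imitate the optimal test channel to first order was shown in
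\cite{KKN,WO}, and Step~1 above is a conditional form of that observation.
Polyanskiy and Verd\'u \cite{PoV} study the output of good channel codes in a
similar spirit. The passage from (\ref{eq:herbst}) to tail bounds is Herbst's
argument, as used for self-bounding functions in \cite{BLM}.

For convex functions of Gaussian vectors, the link between variance and large
deviations was found by Paouris and Valettas \cite{PV,valettas}. Our proof of
Theorem~3 adapts to semiconcave functions the stochastic control argument
behind Chen's convexity theorem \cite{chen}. To our knowledge the application
to source coding is new, as is Theorem~1, which uses neither Gaussian
structure nor convexity of the distortion.

\section{Applications}

In this section the source is i.i.d., either as in Theorem~1 or Gaussian with
squared error. As before, $g=j-E[j(X_1)]$ and $\sigma^2=\VAR[g(X_1)]$. Let
$\Dlow=E[\min_y\rho(X_1,y)]$ and $\Dbar=\min_yE[\rho(X_1,y)]$. When a level
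$D\in(\Dlow,\Dbar)$ is given, $-\la$ is the slope of a supporting line of $R$
at $D$. Then $E[j(X_1)]=R(D)+\la D$.

\subsection{Pointwise Redundancy}

\head{Corollary~4. Second Order Behavior of Arbitrary Codebooks:}
Let $G_n=G_n(X_1^n)$ be the costs of any sequence of codebooks covered by
Theorem~1 or Theorem~3, with expected redundancies $\Delta_n$. Then
$$G_n=E(G_n)+\sum_{i=1}^ng(X_i)+O\big(\sqrt{\Delta_n\log n}+\log n\big)
\quad\mbox{w.p.1.}$$
\begin{itemize}
\item[]{\bf (CLT)} If $\Delta_n=o(n)$, then $\VAR(G_n)/n\to\sigma^2$ and
$[G_n-E(G_n)]/\sqrt{n}\weakly N(0,\sigma^2)$.
\item[]{\bf (LIL)} If $\Delta_n=O(n/\log n)$, then with probability one the
limit points of the sequence $[G_n-E(G_n)]/\sqrt{2n\log\log n}$ form the
interval $[-\sigma,\sigma]$.
\end{itemize}

\head{Proof:}
We have $G_n-E(G_n)=\sum_ig(X_i)+(r_n-\Delta_n)$. For the first claim, apply
(\ref{eq:intro}) with $t=2\log n$ and the Borel-Cantelli lemma. The other two
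follow from this, from $\VAR(r_n)\leq C\Delta_n$, and from the classical
limit theorems for $\sum_ig(X_i)$.
\qed

\medskip

In particular, if $\Delta_n/\log n\to\infty$, then $r_n/\Delta_n\to 1$ with
probability one. Expected and pointwise redundancy are then asymptotically
equal, including the constant.

\subsection{Fixed-Rate Codes}

\head{Corollary~5. Distortion of Good Fixed-Rate Codes:}
Suppose that the i.i.d.\ source satisfies the analog condition or is
Gaussian, and let $D\in(\Dlow,\Dbar)$. Let $\calC_n$ be fixed-rate codes and
$d_n=\min_{y\in\calC_n}d(X_1^n,y)$. If $n^{-1}\log|\calC_n|\to R(D)$ and
$n^{-1}E(d_n)\to D$, then
$$\frac{d_n-E(d_n)}{\sqrt{n}}\weakly N(0,\sigma^2/\la^2).$$
If $\sigma>0$, then both the upper and the lower limit, as $n\to\infty$, of
$-n^{-1}\log\Pr\{d_n\geq n(D+\epsilon)\}$ equal
$$\frac{\la^2\epsilon^2}{2\sigma^2}\,(1+o(1))
\quad\mbox{as }\epsilon\downarrow 0.$$
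No sequence of codes with limiting rate $R(D)$ has a larger leading
coefficient.

\head{Proof:}
The codes are good and $G_n=\log|\calC_n|+\la d_n$, so Corollary~4 gives the
first claim. Next,
$$\la(d_n-nD)=\sum_{i=1}^ng(X_i)+r_n+o(n).$$
By (\ref{eq:intro}) there is $c>0$, not depending on $\epsilon$, such that
$\Pr\{|r_n|>\epsilon^{3/2}n\}\leq\exp(-c\epsilon^{3/2}n)$ for large $n$. The
Cram\'er rate function of $g(X_1)$ is $u^2/(2\sigma^2)+o(u^2)$ near zero.
Since $\epsilon^2\ll\epsilon^{3/2}\ll\epsilon$, the second claim follows.
The lower bound on the probability uses only $\Pr\{r_n<-t\}\leq e^{-t}$,
which holds for every code.
\qed

\medskip

The optimal exponent was identified for discrete sources by Marton
\cite{marton}, using codes built for that purpose. For the sources of
Corollary~5, every good code attains its leading term.

For the critical sources of \cite{DK,DK2}, those with $\sigma=0$, every good
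sequence covered by Corollary~4 has $\VAR(G_n)=o(n)$. By (\ref{eq:intro}),
its cost deviates from the mean by $\epsilon n$ with an exponent that is at
least linear in $\epsilon$.

\subsection{Mismatch}

Suppose that a good sequence covered by Corollary~4 is applied to another
source, with laws $\nu_n$ satisfying $H(\nu_n\|P^n)\leq nh$. The new source
may have arbitrary memory. Then (\ref{eq:SA}) gives
$$\limsup_{n\to\infty}\frac1n\,
\Big|E_{\nu_n}(G_n)-\sum_{i=1}^nE_{\nu_n}[j(X_i)]\Big|\leq Ch.$$
So every good codebook responds to mismatch as the optimal i.i.d.\ codebook
does, up to an error linear in the relative entropy. Transportation
inequalities alone give an error of order $\sqrt h$, which is as large as the
response itself.

\section{The Second Order Generalized AEP}

We now return to distortion balls. One might hope that the first order
generalized AEP at the optimal rate implies its second order refinement at
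the same radius. This is false.

\head{Example~3: An exceptional radius.}
Take fair bits with Hamming distortion and $D\in(0,1/2)$, so that $g\equiv0$.
Let $p$ be the uniform measure of a ball $B(x,D)$. By a random choice, some
$\lceil 1/p\rceil$ balls cover more than half of the cube. Keeping only as
many as are needed, we get a set $\calC$ of centers whose balls cover a
fraction between $1/2$ and $1/2+p$. Let $Q_n$ give weight $\exp(-n^{3/4})$ to
the uniform law on the cube, and the remaining weight to the uniform law on
$\calC$.

On covered strings $-\log Q_n(B(x,D))\leq-\log p+O(1)$, and on the others it
equals $-\log p+n^{3/4}$. Since also $E[Q_n(B(X_1^n,D))]=p$, the first order
generalized AEP holds with limit $R(D)$. But the fluctuations are of order
$n^{3/4}$.

\medskip

The next theorem shows that such radii are rare. It assumes no stationarity,
mixing or other structure of the measures $Q_n$. The proof is in Appendix~A.

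\head{Theorem~6. First Order Implies Second Order:}
Let the source be memoryless, the alphabets compact and $\rho$ continuous.
Let $D\in(\Dlow,\Dbar)$, and assume that $R$ is not affine on $[D,\Dbar]$.
Let $Q_n$ be any codebook distributions such that
$$-\frac1n\log Q_n(B(X_1^n,D))\to R(D)\quad\mbox{in probability.}$$
Then there are positive numbers $\epsilon_n\to0$ and nonrandom functions
$c_n(\cdot)$ with the following property. If $D_n$ is uniform on
$[D,D+\epsilon_n]$ and independent of the source, then
$$\frac{1}{\sqrt n}\Big[-\log Q_n(B(X_1^n,D_n))-c_n(D_n)
-\sum_{i=1}^ng(X_i)\Big]\to 0\quad\mbox{in probability.}$$
In particular, the same holds along some nonrandom sequence $D_n\to D$.

\section{Sources with Memory}

\subsection{Gaussian Random Fields}

Theorem~3 does not refer to the index set, so it applies in any dimension.

\head{Corollary~7. CLT for Gaussian Fields:}
Consider a centered stationary Gaussian field on $\IN^k$, with a bounded
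spectral density $S$ on $[0,1]^k$ that is not almost everywhere zero. Encode
it under squared error on cubes with $n$ sites. For every good sequence of
codes or codebook distributions,
$$\frac{G_n-E(G_n)}{\sqrt n}\weakly N(0,\sigma^2),\qquad
\sigma^2=\frac12\int_{[0,1]^k}\min\{1,S/\theta\}^2.$$

\head{Proof:}
The eigenvalues are positive and at most $\sup S$, so Theorem~3 gives
$\VAR(r_n)=o(n)$. By (\ref{eq:JG}),
$J-E(J)=\frac12\sum_i\min\{1,v_i/\theta\}(\xi_i^2-1)$ with independent
standard normal $\xi_i$. Apply Szeg\H{o}'s theorem and Lyapunov's central
limit theorem.
\qed

\subsection{Markov Chains}

For a finite Markov chain, $Q_n^*$ is in general known explicitly only at low
distortion \cite{gray}; see \cite{krish} for recent bounds on the rate and
the dispersion. We therefore have no single-letter function $j$ to compare
with. The proof of the next theorem, given in Appendix~B, compares good
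codebooks with each other.

\head{Theorem~8. CLT for Markov Sources:}
Let $A$ and $\Ahat$ be finite, and let the source be a stationary Markov
chain with all transition probabilities positive. For every $\la>0$ there is
a $\sigma^2\geq0$ such that every good sequence of codebook distributions
satisfies
$$\VAR(r_n)=o(n),\qquad \frac{\VAR(G_n)}{n}\to\sigma^2,\qquad
\frac{G_n-E(G_n)}{\sqrt n}\weakly N(0,\sigma^2).$$

\head{Remark 3:}
Finite hidden Markov sources with a positive transition matrix are included.
Apply the theorem to the chain of possible state-output pairs, with a
distortion measure that ignores the state.

\appendix

\section{Proof of Theorem~6}

Write $Q=Q_n$ and $\Lambda(t)=-\log Q\{y:d(X_1^n,y)\leq t\}$. Fix
$0<a<b\leq\la/2$ and $0<\epsilon<1$, and let $t$ be uniform on
$I=[nD,n(D+\epsilon)]$, independently of the source. Define
$$G_t^{\alpha,\beta}(x)=-\log\int
\exp\{-\la d-\alpha(t-d)_+-\beta(d-t)_+\}\,Q(dy),\qquad d=d(x,y),$$
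for $(\alpha,\beta)$ equal to $(a,b)$, $(a,2b)$ or $(2a,2b)$. Let
$\langle\cdot\rangle^{\alpha,\beta}$ denote averaging with respect to the
corresponding measure $\pi_x$ from the proof of Proposition~2. We omit the
superscripts when they are $(a,2b)$. The plan is to show that $\pi_x$ usually
has appreciable mass near $d=t$, and then to apply Proposition~2 to $G_t$.

\head{Step 1: The means.}
Since $\alpha\leq\la$,
\begin{equation}
G_t^{\alpha,\beta}\leq\Lambda(t)+\la t.
\label{eq:GL}
\end{equation}
Changing one letter changes $G_t^{\alpha,\beta}$ by at most $2\kappa$, so its
variance is $O(n)$. The hypothesis and (\ref{eq:GL}) therefore give
$E(G^{\alpha,\beta}_{nD}-J)\leq o(n)$. As a function of $t$,
$G_t^{\alpha,\beta}$ is Lipschitz, and almost everywhere
\begin{equation}
\frac{\partial}{\partial t}G_t^{\alpha,\beta}
=\alpha\langle d<t\rangle^{\alpha,\beta}
-\beta\langle d>t\rangle^{\alpha,\beta}.
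\label{eq:dt}
\end{equation}
Using also (\ref{eq:KT}), we get, uniformly over fixed $t\in I$,
\begin{equation}
0\leq E(G_t^{\alpha,\beta}-J)\leq\alpha\epsilon n+o(n).
\label{eq:mean}
\end{equation}

\head{Step 2: There is little mass far above $t$.}
Integrate (\ref{eq:dt}) over $I$ with $(\alpha,\beta)=(a,b)$. By Step~1, the
mean of $\langle d>t\rangle^{a,b}$ over the source and $t$ is at most
$a/b+o(1)$. So $\langle d\leq t\rangle^{a,b}\geq1/2$ with probability at
least $1-2a/b-o(1)$. Passing from $b$ to $2b$ reweights by $e^{-b(d-t)_+}$.
On this event, therefore,
\begin{equation}
\langle d>t+v\rangle\leq 2e^{-bv}\quad\mbox{for all }v>0.
\label{eq:right}
\end{equation}

\head{Step 3: The mass is not all far below $t$.}
Fix $t\in I$ and let
$$\Gamma=G_t^{2a,2b}-G_t=-\log\big\langle e^{-a(t-d)_+}\big\rangle.$$
We show that, uniformly in $t$ and with $C_a$ not depending on $\epsilon$,
\begin{equation}
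\Pr\{\Gamma\geq2\log n\}\leq C_a\sqrt\epsilon+o(1).
\label{eq:left}
\end{equation}

Put $\vartheta=a/\la$, $F=G_t-(1-\vartheta)J$ and
$f=\min\{1,(\Gamma/\log n-1)_+\}$. Write $X=X_1^n$, and obtain $X'$ by
resampling a uniformly chosen letter $X_i$. The pair $(X,X')$ is
exchangeable. Changing one letter changes $F$ by $O(1)$ and $f$ by
$O(1/\log n)$. Hence
\begin{equation}
E\{f(X)[F(X)-F(X')]\}=\tfrac12E\{[f(X)-f(X')][F(X)-F(X')]\}=o(1).
\label{eq:exch}
\end{equation}
Where $f>0$ we have $\langle d\geq t-\rmax\rangle\leq e^\kappa/n$. Below $t$,
the exponent in the definition of $G_t$ has slope $-(1-\vartheta)\la$ in $d$.
Thus, where $f(X)>0$,
$$e^{F(X)-F(X')}=\Big\langle\Big(\frac{w(X_i',y_i)}{w(X_i,y_i)}
\Big)^{1-\vartheta}\Big\rangle+O(1/n).$$
Given $X$, let $Y$ have law $\pi_X$. Define
$$\varphi(u,y)=w(u,y)^{\vartheta-1}\int w(u',y)^{1-\vartheta}P(du'),\qquad
\bar\varphi=\frac1n\sum_{i=1}^n\varphi(X_i,Y_i).$$
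Since $e^u-1\geq u$, (\ref{eq:exch}) implies
\begin{equation}
E\{f(X)(\bar\varphi-1)\}\geq-o(1).
\label{eq:phi}
\end{equation}

On the other hand, by Jensen's inequality and (\ref{eq:w}), for each $y$,
$$\int\varphi w\,dP=\int w^\vartheta dP\int w^{1-\vartheta}dP\leq 1,$$
with equality only if $w(\cdot,y)=1$ almost surely. Equality would give
$R(D)+\la D=\la E[\rho(X_1,y)]\geq\la\Dbar$. The supporting line at $D$ would
then touch $R$ at $\Dbar$, and $R$ would be affine on $[D,\Dbar]$. This is
excluded. By compactness, $\int\varphi w\,dP\leq1-c$ for all $y$, with
$c=c(a)\in(0,1)$.

Let $m=\int w(\cdot,y)\,dP\leq1$. For $0<s\leq1$,
$$\int e^{s(\varphi-1+c)}w\,dP\leq m+s(1-c)(1-m)+Cs^2\leq1+Cs^2.$$
So the integral of $\exp\{sn(\bar\varphi-1+c)_+\}$ against the subprobability
measure $Q(dy)\prod_iw(x_i,y_i)P(dx_i)$ is at most $2e^{Cns^2}$. The law of
$(X,Y)$ has density at most $e^{G_t-J}$ with respect to this measure. By
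Jensen's inequality,
$$sn\,E(\bar\varphi-1+c)_+\leq E(G_t-J)+\log2+Cns^2.$$
Take $s=\sqrt\epsilon$ and use (\ref{eq:mean}). With (\ref{eq:phi}) this
gives $cE(f)\leq(a+C)\sqrt\epsilon+o(1)$, which proves (\ref{eq:left}).

\head{Step 4: Conclusion.}
Let $v=n^{1/4}$. If (\ref{eq:right}) holds and $\Gamma<2\log n$, then for
large $n$
$$\langle|d-t|\leq v\rangle\geq n^{-2}-e^{-av}-2e^{-bv}\geq n^{-3}.$$
It follows that $\Lambda(t+v)+\la(t-v)\leq G_t+3\log n$. In the other
direction, (\ref{eq:GL}) and (\ref{eq:dt}) give
$\Lambda(t+v)+\la(t+v)\geq G_{t+v}\geq G_t-\la v$. Hence
$$\Lambda(t+v)=G_t-\la t+O(n^{1/4})$$
outside an event of probability $2a/b+C_a\sqrt\epsilon+o(1)$.

By Proposition~2 and (\ref{eq:mean}), for each fixed $t\in I$,
$$\VAR(G_t-J)\leq C(a\epsilon+b^2+o(1))\,n,$$
where $C$ does not depend on $a$, $b$ or $\epsilon$. Define
$c_n((t+v)/n)=E(G_t)-\la t$, the expectation being over the source only. The
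laws of $t+v$ and $t$ differ by $o(1)$ in total variation.

Given $\gamma>0$, choose $b$ small, then $a$ small, then $\epsilon<\gamma$
small. By Chebyshev's inequality,
$$\limsup_{n\to\infty}\Pr\Big\{\Big|\Lambda(t)-c_n(t/n)-\sum_{i=1}^ng(X_i)
\Big|>\gamma\sqrt n\Big\}\leq\gamma.$$
Letting $\gamma\downarrow0$ slowly enough with $n$ proves the theorem.
\qed

\section{Proof of Theorem~8}

Write $x^{i,a}$ for the string $x$ with its $i$th letter replaced by $a$, and
$J_m$ for the cost of $Q_m^*$. Products of codebook distributions show that
$E(J_m)$ is subadditive. Hence $E(J_m)/m$ converges to its infimum $f_*$, and
a sequence is good exactly when $E(G_n)=nf_*+o(n)$. Below, a good sequence
may be indexed by any block lengths tending to infinity. We show that the
effect of changing one letter is asymptotically the same for all good
sequences.

\head{Step 1: Stationary limits.}
Given a good sequence, let $(X_1^n,Y_1^n)$ have the law
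$$W_n(x,y)=P_n(x)\,Q_n(y)\,e^{G_n(x)-\la d(x,y)},$$
and put $T_i(a)=\exp\{G_n(X^{i,a})-G_n(X)\}\in[e^{-\kappa},e^\kappa]$. Shift
the sequence $(X_i,Y_i,T_i)$ by a uniformly chosen index, and take a weak
limit along a subsequence. This produces a stationary process $(X,Y,T)$ on
$\IN$ in which $X$ is the source. We call it a {\em limit}.

For a finite interval $I$, let $W_I$ be the law of $(X_I,Y_I)$ in the limit,
and define
$$\Phi_I(x,y)=\log\frac{W_I(x,y)}{P_I(x)W_I(y)}+\la d(x,y).$$
If $i$ is an interior point of $I$ and $W_I(x,y)>0$, then
\begin{equation}
\exp\{\Phi_I(x^{i,a},y)-\Phi_I(x,y)\}=E[T_i(a)\,|\,X_I=x,\,Y_I=y].
\label{eq:incr}
\end{equation}
To see this, note that
$$W_n(x^{i,a},y)=W_n(x,y)\,T_i(a)\,e^{-\la[\rho(a,y_i)-\rho(x_i,y_i)]}\,
\frac{P_n(x^{i,a})}{P_n(x)},$$
where the last ratio depends only on $a$ and $x_{i-1}^{i+1}$. Sum over the
coordinates outside $I$ and pass to the limit.

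As both ends of $I$ recede from $i$, the right side of (\ref{eq:incr})
converges in $L^2$ to
$$\beta_i(a)\bydef E[T_i(a)\,|\,X,Y].$$
By (\ref{eq:incr}) and the positivity of the chain, changing one source
letter changes the law of $(X,Y)$, and the law of $X$, by factors bounded
above and below. The same is then true of the conditional law of $Y$ given
$X$.

\head{Step 2: The redundancy of a block is bounded.}
Let $|I|=m$. We claim that
\begin{equation}
E\,|\Phi_I(X_I,Y_I)-J_m(X_I)|\leq\log|A|+2.
\label{eq:area}
\end{equation}
At block length $n$, consider consecutive disjoint intervals $B$ of length
$m$. By the Markov property, $X_B$ shares at most $\log|A|$ nats with its
past. The chain rule gives
$$\sum_B\big[I(X_B;Y_B)+\la E\,d(X_B,Y_B)-\log|A|\big]
\leq I(X_1^n;Y_1^n)+\la E\,d(X_1^n,Y_1^n)\leq E(G_n).$$
Average over the $m$ possible alignments of the intervals. Mutual information
is convex in the channel, so in the limit
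$E(\Phi_I)\leq mf_*+\log|A|\leq E(J_m)+\log|A|$. By (\ref{eq:KT}),
$E(J_m-\Phi_I)_+\leq E(e^{J_m-\Phi_I})\leq1$. These two bounds prove
(\ref{eq:area}).

\head{Step 3: All limits have the same $\beta$.}
Take two limits, possibly equal and possibly from different good sequences.
Join them so that $Y$ and $\tilde Y$ are conditionally independent given $X$,
and write $Z=(X,Y,\tilde Y)$. We show that
\begin{equation}
\beta_0(a)=\tilde\beta_0(a)\quad\mbox{w.p.1, for all }a.
\label{eq:same}
\end{equation}

Let $\Theta_I=\Phi_I-\tilde\Phi_I$. By (\ref{eq:area}), $E|\Theta_I|$ is
bounded uniformly in $I$. Let $p_i$ be the conditional law of $X_i$ given all
other coordinates of $Z$. By the end of Step~1, $p_i(a)\geq c>0$ for all $a$.
Fix a letter $a_0$, and let $\zeta_i(a)$ be the limit in probability of
$\Theta_I(Z^{i,a})-\Theta_I(Z^{i,a_0})$ as $I\uparrow\IN$. It is bounded, it
does not depend on $X_i$, and
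$$\log\beta_i(a)-\log\tilde\beta_i(a)=\zeta_i(a)-\zeta_i(X_i).$$
If (\ref{eq:same}) fails, there is an $\epsilon>0$ such that the oscillation
of $\zeta_0(\cdot)$ exceeds $2\epsilon$ with probability greater than
$\epsilon$.

Fix $k$, and let $S=\{N,2N,\ldots,kN\}$ and $I=[0,(k+1)N]$, with
$N\to\infty$. Let $p_i^N$ and $\zeta_i^N$ be the conditional expectations of
$p_i$ and $\zeta_i$ given the coordinates of $Z$, other than $X_i$, at
distance less than $N$ from $i$. For $i\in S$ they do not depend on $X_S$,
and they approximate $p_i$ and $\zeta_i$ in probability.

Replacing $X_S$ by any fixed pattern turns the law of $Z$ into a law with
density at most $c^{-k}$ with respect to it. So these approximations, and the
approximation of the increments of $\Theta_I$ by those of $\zeta_i$, hold in
probability simultaneously for all values of $X_S$. Now condition on all
coordinates of $Z$ except $X_S$, and change the letters in $S$ one at a time.
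With errors that tend to zero in probability, we find that:
\begin{itemize}
\item the conditional law of $X_S$ is $\prod_{i\in S}p_i^N$;
\item as a function of $X_S$, $\Theta_I$ is a constant plus
$\sum_{i\in S}\zeta_i^N(X_i)$.
\end{itemize}

With probability at least $\epsilon/2-o(1)$, at least $\epsilon k/2$ of the
functions $\zeta_i^N$ have oscillation greater than $\epsilon$. On this event
the last sum has, under the product law, bounded independent terms and
variance at least $c'k$. By symmetrization and a fourth moment bound, its
$L^1$ distance from every constant is at least $c''\sqrt k$. Here $c'$ and
$c''$ do not depend on $k$. Therefore
$$\liminf_{N\to\infty}E|\Theta_I|\geq\epsilon c''\sqrt k/2.$$
For large $k$ this is a contradiction, and (\ref{eq:same}) follows. [Playing
a variance lower bound against a boundary term in this way is an idea of
Aizenman and Wehr \cite{AW}.]

By conditional independence, (\ref{eq:same}) implies that
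$\beta_0(a)=\beta(X,a)$ is a function of the source alone, and that it is the
same function for all limits.

\head{Step 4: $T$ equals $\beta$.}
By (\ref{eq:incr}), $\beta(X,a)\,\beta(X^{0,a},X_0)=1$ almost surely. Draw
$X_0'$ from the conditional law of $X_0$ given $(X_{-1},X_1)$, using fresh
randomness. The source and its modification form an exchangeable pair, so
$E[\log\beta(X,X_0')]=0$. For the same reason $E[\log T_0(X_0')]=0$, first at
block length $n$ and then in the limit.

But $\beta(X,a)=E[T_0(a)|X,Y]$. So equality holds in Jensen's inequality, and
$$T_0(a)=\beta(X,a)\quad\mbox{w.p.1, for all }a.$$
Approximate $\log\beta$ in $L^2$ by a function of finitely many source
letters. Weak convergence and the triangle inequality then show that, for any
two good sequences with the same block lengths,
\begin{equation}
\frac1n\sum_{i=1}^n\sum_{a\in A}E\,|\log T_i(a)-\log\tilde T_i(a)|^2\to0.
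\label{eq:dir}
\end{equation}

\head{Step 5: Conclusion.}
One-dimensional finite-range Gibbs measures have a spectral gap that is
uniform in the volume \cite{HS,martinelli}. For our chain this means that
there is a $C$, not depending on $n$, with
$$\VAR(F)\leq C\sum_{i=1}^n\sum_{a\in A}E\,|F(X^{i,a})-F(X)|^2
\quad\mbox{for all }F:A^n\to\RL.$$
By (\ref{eq:dir}), $\VAR(G_n-\tilde G_n)=o(n)$ for any two good sequences.
Taking $\tilde G_n=J_n$ gives $\VAR(r_n)=o(n)$.

Let $G_n^{(m)}$ be the cost of the product of $\lfloor n/m\rfloor$ copies of
$Q_m^*$, with a fixed reproduction letter in the remaining positions. These
codebook distributions are good whenever $m\to\infty$ and $m=o(n)$. A
diagonal argument therefore gives
\begin{equation}
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\VAR\big(G_n-G_n^{(m)}\big)=0.
\label{eq:block}
\end{equation}
For fixed $m$, $G_n^{(m)}$ is, up to a bounded term, an additive functional
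of the finite ergodic chain of $m$-blocks. It satisfies the central limit
theorem with variance $\sigma_m^2=\lim_n\VAR(G_n^{(m)})/n$.

By (\ref{eq:block}), $\sigma_m$ converges to a limit $\sigma$, which does not
depend on the good sequence. Also by (\ref{eq:block}),
$\VAR(G_n)/n\to\sigma^2$ and the central limit theorem passes to $G_n$.
\qed

\end{document}
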